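# SQUARE ROOT BOUNDS FOR COST INDEPENDENT DISTRIBUTIONS IN MINIMAX STOCHASTIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

Shapiro and Kleywegt observed that a min–max news vendor problem with one product is an expected value problem whose distribution does not depend on the costs. We study how far this extends to two-stage problems with a nonnegative demand for $n$ products, orders constrained only by nonnegativity, a norm as ordering cost, and nonnegative monotone sublinear recourse. One distribution must be chosen before the costs are known, and it is judged by the worst-case cost of its optimal orders relative to the min–max value. For the news vendor problem with ordering and shortage costs and $k\le n$ permissible distributions, the best factor that can be guaranteed is exactly $1+(k-1)/(1+2\sqrt{k-1})$. For arbitrary families with bounded means it is $\sqrt n/2+3/4+O(n^{-1/2})$. For every such family, one distribution attains the factor $O(\sqrt n\log n)$ for all covering recourse functions simultaneously. Without the covering property the best factor has order $\sqrt k$ already for two products. Mixtures of the permissible distributions cannot guarantee a factor below $k$, even for one product.

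Keywords: Stochastic programming; Min–max optimization; News vendor problem; Model aggregation; Covering recourse; Lower bounds

## 1 INTRODUCTION

In many planning problems an order $x\in\mathbb R^n_+$ is placed at a cost $C(x)$, a demand $\omega\in\mathbb R^n_+$ is observed, and the shortfall is corrected at a cost $Q(\omega-x)$. When the law of the demand is only known to lie in a family $\mathcal A$, a cautious planner solves

$$\min_{x\ge0}\Big\{f(x):=C(x)+\sup_{\mu\in\mathcal A}\mathbb E_\mu[Q(\omega-x)]\Big\}. \tag{1.1}$$

This approach goes back to Scarf [12] and Žáčková [14]. Shapiro and Kleywegt [13, Theorem 2.1] proved, under regularity conditions, that a solution of (1.1) also solves

$$\min_{x\ge0}\big\{C(x)+\mathbb E_\pi[Q(\xi-x)]\big\}, \tag{1.2}$$

where the law $\pi$ of $\xi$ is a mixture of at most $n+1$ members of $\mathcal A$. The mixture changes with $C$ and $Q$. For the news vendor problem with one product they found something stronger [13, Section 3.1]: a single distribution serves for every value of the cost parameter. Such a distribution can be prepared once, by someone who knows $\mathcal A$ but not the costs. We ask what it can guarantee when there are several products.

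The one-dimensional construction is a supremum in a stochastic order. Mao, Wang and Wu [9] developed such suprema into a method of model aggregation, mainly for univariate models. The underlying lattice property generally fails in higher dimensions [10]. Two known constructions nevertheless give guarantees. The uniform mixture of $k$ distributions loses at most a factor $k$, as the midpoint scenario does in robust combinatorial optimization (see [5,6]). For the news vendor problem, aggregating each product separately loses at most a factor $n$. We are not aware of a better published guarantee for one cost independent distribution and a general family $\mathcal A$, nor of a quantitative lower bound that applies to all distributions.

Related results concern other settings. Agrawal *et al.* [1] analyze the product distribution for families with prescribed marginals. Aigner *et al.* [2] reduce the scenario set, with a factor depending on ratios between coordinates of the scenarios. Bertsimas and Goyal [3] obtain a factor $O(\sqrt n)$ for deterministic uncertainty sets by solving another min–max problem.

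We show that the correct growth is a square root. Put

$$R(m):=1+\frac{m}{1+2\sqrt m}=\frac{\sqrt m}{2}+\frac34+\frac1{4(1+2\sqrt m)}. \tag{1.3}$$

Under assumptions (A1)–(A3) of Section 2, and for $n\ge2$, the best factor that can be guaranteed is as follows.

| Class of costs | At most $k$ distributions | Arbitrary family |
|---|---|---|
| News vendor | exactly $R(k-1)$ if $k\le n$ | between $R(n-1)$ and $R(n)$ |
| Covering | of order $\sqrt k$ if $k\le n$ | between $R(n-1)$ and $O(\sqrt n\log n)$ |
| General | between $\sqrt k/2$ and $2\sqrt k+1$ | infinite |

Section 2 gives the upper bound for finite families. Section 3 contains the exact constant and all the lower bounds. Section 4 treats covering recourse.

## 2 COST INDEPENDENT DISTRIBUTIONS

Inequalities, maxima and positive parts of vectors are taken componentwise, and $e_i$ denotes the $i$th coordinate vector. The following assumptions are in force throughout.

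(A1) $\mathcal A$ is a nonempty set of Borel probability measures on $\mathbb R^n_+$, and $\sup_{\mu\in\mathcal A}\mathbb E_\mu[\omega_i]<\infty$ for every $i$.

(A2) $C$ is the restriction to $\mathbb R^n_+$ of a norm on $\mathbb R^n$.

(A3) $Q:\mathbb R^n\to\mathbb R_+$ is subadditive, positively homogeneous and nondecreasing.

All such pairs $(C,Q)$ form the *general class*. Those with $Q(v)=Q(v_+)$ for all $v$ form the *covering class*, in which a surplus of one product does not relieve a shortage of another. The *news vendor class* is the subclass given by

$$C(x)=\sum_{i=1}^n c_ix_i,\qquad Q(v)=\sum_{i=1}^n q_i(v_i)_+,\qquad c_i>0,\quad q_i\ge0 .$$

For one product and a fixed distribution, this objective differs from that of [13] by scaling and an additive constant. We use this form because it is nonnegative, so that ratios are meaningful. For a uniformly integrable family it also has an exact cost independent distribution when $n=1$ (see [9, Proposition 1]).

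The model includes two-stage linear programs with cost $c\cdot z+q\cdot u$ and constraints $Tz+Wu\ge\omega$, $z,u\ge0$. Here $c>0$, $q\ge0$, the matrix $T\ge0$ has no zero row, and the recourse is complete. Indeed, take $x=Tz$ and

$$C(x):=\min\{c\cdot z:Tz\ge x,\ z\ge0\},\qquad Q(v):=\min\{q\cdot u:Wu\ge v,\ u\ge0\}.$$

If $W\ge0$, this pair is in the covering class.

In (1.2) we allow every Borel probability measure $\pi$ on $\mathbb R^n_+$. To avoid moment conditions we read the integrand as $Q(\xi-x)-Q(\xi)$. Since $Q$ is nonnegative and Lipschitz, its expectation is finite, and it is $o(\|x\|)$ as $\|x\|\to\infty$ by dominated convergence. Thus (1.2) has optimal solutions.

**Definition 2.1** A distribution $\pi$ *has factor* $r\ge1$ on a class if $f(\bar x)\le r\min f$ for every pair $(C,Q)$ in that class and every optimal solution $\bar x$ of (1.2).

For a given family, take the infimum of the factors over all $\pi$. Then take the supremum over families on $\mathbb R^n_+$ with at most $k$ members. For the three classes we denote the results by

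$$r_{\rm nv}(n,k)\le r_{\rm cov}(n,k)\le r_{\rm gen}(n,k).$$

The value $k=\infty$ means that the size of the family is unrestricted.

Write $g_\mu(x):=\mathbb E_\mu[Q(\omega-x)]$ and $g:=\sup_{\mu\in\mathcal A}g_\mu$, so that $f=C+g$. If $\bar x$ solves (1.2) and $y\ge0$, then comparison with $\bar x+y$ gives

$$\mathbb E_\pi\big[Q(\xi-\bar x)-Q(\xi-\bar x-y)\big]\le C(y). \tag{2.1}$$

The integrand in (2.1) is nonnegative.

Our first construction adds up demands drawn from several permissible distributions. Combining several samples into one scenario is the idea behind boosted sampling [7], where the samples come from a single distribution.

**PROPOSITION 2.1** *Let $\mathcal A=\{\mu_1,\dots,\mu_k\}$ and $K\in\{1,\dots,k\}$. Draw independently $\omega^j\sim\mu_j$, $j=1,\dots,k$, and a uniformly distributed $K$-element subset $I$ of $\{1,\dots,k\}$. Then the law of $\xi_I:=\sum_{j\in I}\omega^j$ has factor $K+k/K$ on the general class. In particular, $r_{\rm gen}(n,k)\le2\sqrt k+1$.*

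*Proof* Let $y$ minimize $f$, let $\bar x$ solve (1.2), and put $H:=\mathbb E[Q(\xi_I-\bar x)]$. Comparison with $Ky$ and subadditivity give

$$C(\bar x)+H\le Kf(y). \tag{2.2}$$

Fix $j$. On the event $j\in I$, which has probability $K/k$, the integrand of (2.1) is at least

$$Q(\omega^j-\bar x)-Q(\xi_{I\setminus\{j\}}-\bar x)-Q(\omega^j-y).$$

Given this event, $I\setminus\{j\}$ is a uniform $(K-1)$-element set avoiding $j$. Such a set can also be obtained from an unconditioned $I$, by deleting $j$ if it is present and a random element otherwise. Since $Q$ is nondecreasing, the conditional expectation of $Q(\xi_{I\setminus\{j\}}-\bar x)$ is at most $H$. Hence (2.1) yields

$$g_{\mu_j}(\bar x)\le H+g(y)+(k/K)C(y)\le H+(k/K)f(y).$$

Together with (2.2) this proves the first assertion. For the second, take $K=\lceil\sqrt k\rceil$. ■

## 3 EXAMPLES AND DISCUSSION

We now determine the constant for the news vendor class. We then show what is lost by using only mixtures, and by dropping the covering property.

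### 3.1 The News Vendor Problem with Several Products

In the news vendor class problem (1.2) separates, so the order for one product cannot react to the costs of the others. The following example exploits this. Lower bounds for task-independent scheduling rules [4] rest on a similar observation.

**PROPOSITION 3.1** *Let $1\le m<n$ and $\mathcal A=\{\delta_{e_1},\dots,\delta_{e_{m+1}}\}$. If $\pi$ has factor $r$ on the news vendor class, then $r\ge R(m)$.*

*Proof* Fix $a\in(0,1)$. For $i\le m$ let $\bar x_i$ be an optimal order under $\pi$ when $(c_i,q_i)=(a,1)$, and put $\theta:=\min_{i\le m}\bar x_i$.

First give products $1,\dots,m$ the costs $(a,1)$, product $m+1$ the costs $(1,1)$, and all others the costs $(1,0)$. Then $f(0)=1$. Under $\delta_{e_{m+1}}$, product $m+1$ costs at least one whatever is ordered. Therefore $r-1\ge am\theta$.

Next keep the costs $(a,1)$ for one product $i\le m$ with $\bar x_i=\theta$, and give all others the costs $(1,0)$. Then $f(e_i)=a$, while $f(\theta e_i)\ge a\theta+1-\theta$. Therefore $r-1\ge(1-\theta)(1-a)/a$.

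Eliminating $\theta$ we get

$$(r-1)\Big(\frac1{am}+\frac a{1-a}\Big)\ge1 .$$

The choice $a=1/(1+\sqrt m)$ gives $r\ge R(m)$. ■

*Remark 3.1* For $m=n-1$, aggregating each product separately gives the point mass at $(1,\dots,1)$. With costs $(a,1)$ for all products it pays $na$, whereas $f(0)=1$. Its factor is thus no better than $n$.

We construct a matching distribution for an arbitrary family. Put

$$m:=\min\{n,|\mathcal A|-1\},\qquad\beta:=\frac1{1+2\sqrt m},$$

and note that

$$R(m)-1=m\beta=\frac{(1-\beta)^2}{4\beta}. \tag{3.1}$$

For a product $i$ and $\mu\in\mathcal A$ let $h_{i\mu}(t):=\mathbb E_\mu[(\omega_i-t)_+]$. For $a>0$ define

$$V_{i\mu}(a):=\min\{t\ge0:\mu(\omega_i>t)\le a\},\qquad U_{i\mu}(a):=\min_{t\ge0}\Big\{t+\frac\beta a h_{i\mu}(t)\Big\},$$

$$X_i(a):=\sup_{\mu\in\mathcal A}\min\{U_{i\mu}(a),V_{i\mu}(a)\}. \tag{3.2}$$

The quantile $V_{i\mu}(a)$ minimizes $at+h_{i\mu}(t)$ over $t\ge0$. For $a<\beta$, the number $U_{i\mu}(a)$ is the conditional value-at-risk with tail probability $a/\beta$, in the representation of [11]. The function $X_i$ is finite, nonincreasing, and zero on $[1,\infty)$.

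**PROPOSITION 3.2** *Let $\eta$ be uniform on $(0,1)$. Then the law of $(X_1(\eta),\dots,X_n(\eta))$ has factor $R(m)$ on the news vendor class.*

*Proof* Consider one product and omit its index. Let $x=X(a)$, $y\ge0$ and $\mu\in\mathcal A$. We claim that

$$\Delta:=ax+h_\mu(x)-ay-h_\mu(y)\le m\beta ay+\beta\sup_{\nu\in\mathcal A\setminus\{\mu\}}h_\nu(y), \tag{3.3}$$

where an empty supremum is zero. If $x$ lies between $y$ and $V_\mu(a)$, endpoints included, then $\Delta\le0$ by convexity. Two cases remain.

Suppose that $x>y$ and $x>V_\mu(a)$. Then $\mu$ can be removed from the supremum in (3.2), so

$$x\le\sup_{\nu\ne\mu}U_\nu(a)\le y+\frac\beta a\sup_{\nu\ne\mu}h_\nu(y).$$

Since $\Delta\le a(x-y)$, inequality (3.3) follows.

Suppose that $x<y$ and $x<V_\mu(a)$. Then (3.2) forces $x\ge U_\mu(a)$. Hence there is $t\in[0,x]$ with $h_\mu(t)\le a(x-t)/\beta$. As $h_\mu$ is convex and nonnegative,

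$$h_\mu(x)-h_\mu(y)\le\frac{y-x}{y-t}\,h_\mu(t)\le\frac a\beta(y-x)\frac{x-t}{y-t}\le\frac a\beta(y-x)\frac xy .$$

With $\theta:=x/y$ we obtain

$$\Delta\le\frac{ay}{\beta}(1-\theta)(\theta-\beta)\le ay\,\frac{(1-\beta)^2}{4\beta},$$

and (3.3) follows from (3.1).

Now let $x_i=X_i(c_i/q_i)$, with $x_i=0$ if $q_i=0$, and let $y\in\mathbb R^n_+$. We have

$$\sum_{i=1}^n q_i\sup_{\nu\ne\mu}h_{i\nu}(y_i)\le m\,g(y),$$

because each of the $n$ terms is at most $g(y)$ and, for finite $\mathcal A$, the sum is at most $\sum_{\nu\ne\mu}g_\nu(y)$. Multiplying (3.3) by $q_i$, summing over $i$, and taking the supremum over $\mu$, we get

$$f(x)\le R(m)f(y). \tag{3.4}$$

It remains to pass to an arbitrary solution $\bar x$ of (1.2). If $q_i=0$, then $\bar x_i=0$. Otherwise put $a_i:=c_i/q_i$. The one-sided derivatives of the objective in the $i$th variable are negative below $X_i(a_i+)$ and positive above $X_i(a_i-)$. Thus $\bar x$ lies in the box with sides $[X_i(a_i+),X_i(a_i-)]$. Letting each $c_i$ approach its value from either side, we see that (3.4) holds at every vertex of this box. By convexity of $f$ it holds at $\bar x$. ■

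Propositions 3.1 and 3.2 together give the following result.

**THEOREM 3.1** *For all $n\ge1$ and $1\le k\le\infty$,*

$$R(\min\{n,k\}-1)\le r_{\rm nv}(n,k)\le R(\min\{n,k-1\}).$$

*In particular, $r_{\rm nv}(n,k)=R(k-1)$ for $k\le n$, and $r_{\rm nv}(n,\infty)=\sqrt n/2+3/4+O(n^{-1/2})$.*

For example, with two products and two distributions the unavoidable factor is exactly $4/3$.

### 3.2 Mixtures of the Permissible Distributions

The next two examples use demands on widely separated scales. Define

$$t_j:=j!,\qquad p_j:=t_j^{-2},\qquad\mu_j:=(1-p_j)\delta_0+p_j\delta_{t_je_1},\qquad j=1,2,\dots. \tag{3.5}$$

Fix integers $M\ge2$ and $k\ge1$, and put $I:=\{M,\dots,M+k-1\}$. For the rest of this section, $\mathcal A$ is a subfamily of (3.5) that contains $\mu_j$ for all $j\in I$.

**LEMMA 3.1** *If $\pi$ has factor $r$ on the news vendor class, then for all $j\in I$ and $\theta\in(0,1)$,*

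$$\pi(\xi_1>\theta t_j)\ge p_j\Big(\frac{1-\theta}r-\frac1M\Big).$$

*Proof* Take any $a>\pi(\xi_1>\theta t_j)$. Give the first product the costs $(a,1)$ and all others the costs $(1,0)$. Every solution of (1.2) has $\bar x_1\le\theta t_j$, so $f(\bar x)\ge(1-\theta)p_jt_j$. On the other hand,

$$f(t_je_1)\le at_j+\sup_{l>j}p_lt_l\le(a+p_j/M)t_j .$$

Hence $(1-\theta)p_j\le r(a+p_j/M)$. Let $a$ decrease to $\pi(\xi_1>\theta t_j)$. ■

Take $n=1$ and $\mathcal A=\{\mu_j:j\in I\}$, and let $\pi$ be a mixture of these distributions with factor $r$. Some $\mu_j$ has weight at most $1/k$. Since $t_j/M\ge t_{j-1}$, we have $\pi(\xi_1>t_j/M)\le p_j(1/k+1/M^2)$. Lemma 3.1 with $\theta=1/M$ gives

$$\frac{1-1/M}{r}\le\frac1k+\frac1M+\frac1{M^2}.$$

Conversely, for any family of $k$ distributions, the objective of (1.2) under the uniform mixture lies between $f/k$ and $f$. Letting $M\to\infty$ we arrive at the following.

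**PROPOSITION 3.3** *The uniform mixture of $k$ distributions has factor $k$ on the general class. For every $r<k$ there is a family of $k$ distributions on $\mathbb R_+$ such that no mixture of them has factor $r$ on the one-product news vendor class.*

Thus the square root guarantees require distributions outside the convex hull of $\mathcal A$.

### 3.3 Two Products with Substitution

Let $n\ge2$, and suppose that $\pi$ has factor $r<M/2$ on the general class. Consider

$$Q(v):=\sum_{j\in I}t_j\big(v_1+\tfrac12t_jv_2\big)_+,\qquad C(x):=c_1x_1+\gamma x_2+\sum_{i>2}x_i,$$

where

$$c_1>\sum_{j\in I}t_j,\qquad0<\gamma<\gamma_0:=\frac k{4r}\Big(1-\frac{2r}M\Big).$$

Here stock of the second product relieves a shortage of the first. The function $Q$ satisfies (A3). It is the support function of a polytope in $\mathbb R^n_+$ containing the origin, so by duality it is the recourse function of a linear program.

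Let $\bar x$ solve (1.2). The choice of $c_1$ gives $\bar x_1=0$. At a point with $x_1=0$ and $x_2\le1$, the right derivative of the objective in $x_2$ is at most

$$\gamma-\frac12\sum_{j\in I}t_j^2\,\pi(\xi_1>t_j/2)\le\gamma-\gamma_0<0,$$

by Lemma 3.1 with $\theta=1/2$. Hence $\bar x_2\ge1$ and $f(\bar x)\ge\gamma$.

Now take $y:=(2/M)e_2$. If $j\in I$ and $j>l$, then $t_j/M\ge t_l$. Therefore, for every $l$,

$$g_{\mu_l}(y)=p_l\sum_{j\in I}t_j(t_l-t_j/M)_+\le\sum_{j\in I,\ j\le l}\frac{t_j}{t_l}\le\frac M{M-1}.$$

It follows that $\gamma\le r\big(2\gamma/M+M/(M-1)\big)$. Letting $\gamma$ increase to $\gamma_0$, we obtain

$$2r\ge\sqrt{k(1-1/M)}\,\Big(1-\frac{2r}M\Big). \tag{3.6}$$

This inequality is trivially true for $r\ge M/2$ as well.

Letting $M\to\infty$ with $\mathcal A=\{\mu_j:j\in I\}$ gives the lower bound $\sqrt k/2$. If $\mathcal A$ is the whole family (3.5), then (3.6) must hold for all $M$ and $k$, which is impossible. With Proposition 2.1 we have proved the following.

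**THEOREM 3.2** *For every $n\ge2$ and every finite $k$,*

$$\sqrt k/2\le r_{\rm gen}(n,k)\le2\sqrt k+1.$$

*For $n\ge2$ and the family (3.5), no distribution has a finite factor on the general class.*

*Remark 3.2* None of the lower bounds depends on an unfavorable choice among the solutions of (1.2). In Proposition 3.1 the orders $\bar x_1,\dots,\bar x_m$ are unique for all but countably many $a$, and the final inequality is continuous in $a$. The other arguments apply to every optimal solution.

## 4 COVERING RECOURSE WITH AN ARBITRARY FAMILY

By Theorem 3.2, a bound depending only on $n$ requires a restriction on the recourse. We show that the covering property suffices.

Throughout this section $n\ge2$, the pair $(C,Q)$ is in the covering class, and $q_i:=Q(e_i)$. We use repeatedly that

$$q_i(v_i)_+\le Q(v)\le\sum_{j=1}^nq_j(v_j)_+,\qquad Q\big(\max_lv^l\big)\le\sum_lQ(v^l). \tag{4.1}$$

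The first step is to find a substitute for the uniform distribution on a finite family. Let $E$ be a set with $N$ elements. A function $h:2^E\to\mathbb R_+$ is *fractionally subadditive* if for each $S\subset E$ there is a vector $a(S)\in\mathbb R^E_+$, vanishing outside $S$, such that

$$\sum_{\alpha\in S}a_\alpha(S)=h(S),\qquad\sum_{\alpha\in S'}a_\alpha(S)\le h(S')\quad\text{for all }S'\subset E.$$

**LEMMA 4.1** *Let $\mathcal B$ be a nonempty compact set of probability distributions on $2^E$. There is a Borel probability measure $\rho$ on $\mathcal B$ such that, for every fractionally subadditive $h$,*

$$\max_{\nu\in\mathcal B}(\mathbb E_\nu h)^2\le N\int_{\mathcal B}(\mathbb E_\nu h)^2\,\rho(d\nu). \tag{4.2}$$

The theorem of Kiefer and Wolfowitz [8] gives an inequality of this form for an $N$-dimensional linear space of functions. The functions $\nu\mapsto\mathbb E_\nu h$ can span a space of dimension exponential in $N$, so a different argument is needed.

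*Proof* Each pair $(h,\nu)$ imposes a closed condition on $\rho$, and the probability measures on $\mathcal B$ form a weakly compact set. It therefore suffices to treat finitely many pairs $(h_j,\nu_j)$. After discarding trivial pairs and scaling, we may assume that $\mathbb E_{\nu_j}h_j=1$.

Let $a^j(S)$ be the vectors associated with $h_j$. Put $b^j:=\mathbb E_{\nu_j}[a^j(S)]$ and $M_{jl}:=\mathbb E_{\nu_l}h_j$. Each $b^j$ is a probability vector on $E$. For all $S,S'\subset E$,

$$h_j(S')\,h_l(S)\ge\Big(\sum_{\alpha\in S\cap S'}a^j_\alpha(S)\Big)\Big(\sum_{\alpha\in S\cap S'}a^l_\alpha(S')\Big)\ge a^j(S)\cdot a^l(S').$$

Taking independent $S\sim\nu_j$ and $S'\sim\nu_l$ gives $M_{jl}M_{lj}\ge b^j\cdot b^l$. Consequently, for every probability vector $w$,

$$\sum_{j,l}w_jw_lM_{jl}^2\ge\sum_{j,l}w_jw_lM_{jl}M_{lj}\ge\Big\|\sum_jw_jb^j\Big\|_2^2\ge\frac1N .$$

By von Neumann's minimax theorem there is a probability vector $w'$ with $\sum_lw'_lM_{jl}^2\ge1/N$ for all $j$. The measure $\rho=\sum_lw'_l\delta_{\nu_l}$ satisfies the finitely many conditions. ■

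We now construct the distribution. Put

$$L:=\lceil\log_2n\rceil+1,\qquad J:=\lceil\log_2(L\sqrt n)\rceil .$$

Then $L\ge2$, $J\le L$ and $L\sqrt n\le2^J\le2L\sqrt n$. For $t\ge0$ let $P_i(t):=\sup_{\mu\in\mathcal A}\mu(\omega_i>t)$. This function is nonincreasing and lower semicontinuous, hence right continuous. It tends to zero by (A1). Define

$$\tau_i:=\min\{t\ge0:P_i(t)\le n^{-1/2}\}.$$

Demands above and below $\tau_i$ are represented separately.

For the upper part, let $\zeta_i\ge0$ be a random variable with $\Pr(\zeta_i>t)=\min\{1,\sqrt nP_i(t)\}$. Let $\pi_*$ be the law of $\zeta_ie_i$ when $i$ is chosen uniformly from $\{1,\dots,n\}$.

For the lower part, put $s_{il}:=2^{-l}\tau_i$ for $0\le l<L$, and $s_{iL}:=0$. Let $\hat\omega_i$ be the largest $s_{il}$ not exceeding $\omega_i$. Then

$$\hat\omega_i\le\omega_i,\qquad\min\{\omega_i,\tau_i\}\le2\hat\omega_i+\tau_i/n. \tag{4.3}$$

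Let $\mathcal B$ be the closure of the set of laws of $\hat\omega$ under $\mu\in\mathcal A$. It is a compact set of distributions on a finite grid. We identify a grid point $\xi$ with the subset $S=\{(i,l):\xi_i\ge s_{il}\}$ of $E:=\{1,\dots,n\}\times\{0,\dots,L-1\}$. Let $\rho$ be given by Lemma 4.1, with $N=nL$.

For $j=0,\dots,J$ define $\pi_j$ as follows, with $K=2^j$. Draw $\nu_1,\dots,\nu_K$ independently from $\rho$, then draw independent $\xi^l\sim\nu_l$, and return $\max_l\xi^l$. Finally put

$$\pi':=\frac13\pi_*+\frac13\pi_0+\frac1{3J}\sum_{j=1}^J\pi_j ,$$

and let $\pi$ be the law of $2\xi$ for $\xi\sim\pi'$. This distribution depends only on $\mathcal A$.

**PROPOSITION 4.1** *The distribution $\pi$ has factor $40L\sqrt n$ on the covering class.*

*Proof* By homogeneity, the solutions of (1.2) for $\pi$ are the points $2x$, where $x$ is a solution for $\pi'$. Fix such an $x$ and a minimizer $y$ of $f$. We may multiply $C$ and $Q$ by a common positive constant. It is thus enough to assume $f(y)\le1$ and prove $f(2x)\le40L\sqrt n$.

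Put $D(\xi):=Q(\xi-x)-Q(\xi-x-y)\ge0$. By (2.1),

$$\mathbb E_{\pi_*}D\le3,\qquad\mathbb E_{\pi_0}D\le3,\qquad\sum_{j=1}^J\mathbb E_{\pi_j}D\le3L. \tag{4.4}$$

From $g(y)\le1$, (4.1), (4.3) and Markov's inequality we also have

$$\mathbb E_\nu[Q(\xi-y)]\le1\quad(\nu\in\mathcal B),\qquad q_i\,s\,P_i(y_i+s)\le1\quad(s\ge0). \tag{4.5}$$

*Step 1: the ordering cost.* Comparison of $x$ with $x/2+y$ gives

$$\tfrac12C(x)\le C(y)+\mathbb E_{\pi'}\big[Q(\xi-x/2-y)-Q(\xi-x)\big].$$

Under $\pi_j$ the expectation is at most $\mathbb E_{\pi_j}[Q(\xi-y)]\le2^j$, by (4.1) and (4.5). At the point $\xi=\zeta_ie_i$ the integrand equals

$$q_i\big[(\zeta_i-x_i/2-y_i)_+-(\zeta_i-x_i)_+\big]\le q_i\,\frac{x_i}2\,\mathbf 1\{\zeta_i>y_i+x_i/2\}.$$

By (4.5) its expectation under $\pi_*$ is at most $\sqrt n$. Hence

$$C(2x)\le4+\tfrac43\big(\sqrt n+1+2^J\big)\le6L\sqrt n. \tag{4.6}$$

*Step 2: the rounded demands.* Let $Z(\nu):=\mathbb E_\nu[Q(\xi-x)]$ and $\lambda:=\max_{\nu\in\mathcal B}Z(\nu)$. We show that

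$$\lambda\le14L\sqrt n. \tag{4.7}$$

Put $d_{il}:=(s_{il}-x_i)_+-(s_{i,l+1}-x_i)_+\ge0$ and

$$h(S):=Q\Big(\sum_{(i,l)\in S}d_{il}e_i\Big).$$

If $S$ corresponds to the grid point $\xi$, then $h(S)=Q(\xi-x)$. The function $h$ is fractionally subadditive. Indeed, a subgradient $z$ of $Q$ at the displayed sum is nonnegative, and we can take $a_{il}(S)=z_id_{il}$ for $(i,l)\in S$. So (4.2) gives

$$\lambda^2\le nL\int Z^2\,d\rho. \tag{4.8}$$

Consider $\pi_j$ with $K=2^j$, and condition on $\nu_1,\dots,\nu_K$. We have $Q(\xi-x)\ge Q(\xi^l-x)$ for each $l$, and $Q(\xi-x-y)\le\sum_lQ(\xi^l-y)$. By (4.5) and $D\ge0$, the conditional expectation of $D$ is at least

$$\big(\max_lZ(\nu_l)-K\big)_+ .$$

For $j=0$ this and (4.4) give $\int Z\,d\rho\le4$. In particular $\rho(Z\ge4K)\le1/K$.

For $j\ge1$, keep only the event that exactly one of the values $Z(\nu_l)$ is at least $4K$. Since $(1-1/K)^{K-1}\ge1/3$, we get

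$$\mathbb E_{\pi_j}D\ge K\Big(1-\frac1K\Big)^{K-1}\int_{Z\ge4K}\frac34Z\,d\rho\ge\frac K4\int_{Z\ge4K}Z\,d\rho .$$

Summing over $j$ and using (4.4),

$$\int Z\sum_{j=1}^J2^j\,\mathbf 1\{Z\ge2^{j+2}\}\,d\rho\le12L .$$

Let $b:=2^{J+3}\ge8L\sqrt n$. Where $Z\ge8$, the inner sum is at least $\min\{Z,b\}/8$. Also $\int_{Z<8}Z^2\,d\rho\le32\le16L$. Therefore

$$\int Z\min\{Z,b\}\,d\rho\le112L .$$

We may assume $\lambda>0$, and then $\min\{Z,b\}\ge Z\min\{1,b/\lambda\}$. With (4.8) this yields $\min\{\lambda^2,b\lambda\}\le112nL^2$, which implies (4.7).

*Step 3: the original demands.* Let $u_i:=\max\{x_i,\tau_i\}$ and $I:=\{i:2x_i<\tau_i\}$. For $i\notin I$ we have $2x_i\ge u_i$. For $i\in I$ we have $u_i=\tau_i$, and (4.3) gives

$$(\omega_i-2x_i)_+\le(\omega_i-u_i)_++2(\hat\omega_i-x_i)_++\tau_i/n .$$

Consequently

$$g(2x)\le g(u)+2\lambda+\frac1n\sum_{i\in I}q_i\tau_i. \tag{4.9}$$

The first inequality in (4.4) reads

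$$\sum_{i=1}^nq_i\int_{x_i}^{x_i+y_i}\min\{1,\sqrt nP_i(t)\}\,dt\le3n. \tag{4.10}$$

The integrand is nonincreasing. It equals one for $t<\tau_i$ and equals $\sqrt nP_i(t)$ for $t\ge\tau_i$. Shifting each interval to start at $u_i$ and using (4.1), we find

$$g(u)\le g(u+y)+\sum_{i=1}^nq_i\int_{u_i}^{u_i+y_i}P_i(t)\,dt\le1+3\sqrt n .$$

For $i\in I$ the integral in (4.10) is at least $\min\{y_i,\tau_i\}/2$, so $\sum_{i\in I}q_i\min\{y_i,\tau_i\}\le6n$. If $y_i<\tau_i$, letting $s$ increase to $\tau_i-y_i$ in (4.5) gives $q_i(\tau_i-y_i)\le\sqrt n$. The last term of (4.9) is therefore at most $6+\sqrt n$.

Combining these estimates with (4.6) and (4.7),

$$f(2x)\le34L\sqrt n+4\sqrt n+7\le40L\sqrt n .$$ ■

The covering class contains the news vendor class, so Propositions 3.1 and 4.1 give the following result.

**THEOREM 4.1** *For every $n\ge2$,*

$$\frac{\sqrt n}2\le R(n-1)\le r_{\rm cov}(n,\infty)\le40\sqrt n\,\big(\lceil\log_2n\rceil+1\big).$$

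*Remark 4.1* We do not know whether the logarithm can be removed. The measure $\rho$ comes from a compactness argument, and we make no claim about computing it efficiently. The distributions in Propositions 2.1 and 3.2 are given explicitly.
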